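\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\mE}{\mathbb E}
\newcommand{\mH}{\mathbb H}
\newcommand{\mL}{\mathbb L}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mR}{\mathbb R}
\newcommand{\mU}{\mathbb U}
\newcommand{\mW}{\mathbb W}
\newcommand{\tP}{\tilde{\mathbb P}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\sF}{\mathscr F}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\allowdisplaybreaks

\title[Large deviations of nonlinear filtering]{A direct proof of the large deviation principles of nonlinear filtering for McKean-Vlasov stochastic differential equations}
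\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the large deviation principles of Qiao and Zhu for the unnormalized and the normalized filter of a McKean-Vlasov signal, as the signal-to-noise ratio tends to zero. As in their work, the signal coefficients are Lipschitz with linear growth, the observation drift is bounded and measurable, and the observation noise is additive, nondegenerate and independent of the signal. We replace the stochastic integral in the Kallianpur-Striebel formula by a finite sum and bound one moment of the error. Both principles then follow from Schilder's theorem, under the reference probability and under the original one.
\end{abstract}

\maketitle

\section{Introduction}

In nonlinear filtering one looks for the conditional law of a hidden signal, given a noisy observation of it. The signal considered here solves a McKean-Vlasov stochastic differential equation (SDE for short), whose coefficients depend on the law of the solution. Filtering theory for such signals was developed by Sen and Caines \cite{sc}. Liu and Qiao \cite{lq} characterized the unnormalized and the normalized filter by the space-distribution dependent Zakai and Kushner-Stratonovich equations.

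Large deviation principles (LDPs for short) for filters are known in several regimes, which are surveyed in \cite[Section 1]{rba}. Hijab \cite{hijab} let the signal noise and the observation noise vanish together. When instead the signal-to-noise ratio vanishes, the filter approaches the unconditional law of the signal. This regime was studied by Xiong (see the references in \cite{qz,rba}), by Maroulas and Xiong \cite{mx} for fractional noise, and by Maroulas, Pan and Xiong \cite{mpx} for L\'evy noise. For McKean-Vlasov signals the LDPs are due to Qiao and Zhu \cite[Theorems 4.2 and 4.3]{qz}. Their proof, the only one we know of, uses the weak convergence method of \cite{bdm}. It passes through the well-posedness of the Zakai equation and of its controlled version, tightness of the controlled solutions, uniqueness for the limit equation, and the Skorohod representation.

Our aim is to obtain these LDPs without any of those steps. The unnormalized filter is the average, over an independent copy of the signal, of the exponential of a stochastic integral. Replacing the integrand by a step function makes this average a continuous function of the Brownian path. For a frozen copy of the signal the stochastic integrals are Gaussian, so the $L^{1/\e}$-norm of the error is easy to bound, where $\sqrt\e$ is the factor in front of the observation drift. By Minkowski's inequality the bound survives the averaging, and Markov's inequality turns it into the exponential estimate needed to transfer Schilder's theorem. This is Lemma \ref{key}, the only probabilistic estimate in the proof.

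The ingredients are classical. The representation of the filter is that of Kallianpur and Striebel \cite{ks}. Versions of it that are continuous in the observation, or discretized in time, go back to Clark \cite{clark} and Picard \cite{picard}. Exponentially good approximations are treated in \cite[Section 4.2]{dz}, and deriving them from Gaussian moment bounds is a familiar device; compare the treatment of Wiener chaos in \cite[Section 3]{hw}. The explicit formula for the limit paths, and the passage to the normalized filter by contraction, are as in \cite{qz}. What we add is the observation that Lemma \ref{key} replaces the whole weak convergence analysis.

One point in the statements of \cite{qz} has to be adjusted. The deterministic equations that describe the rate functions are tested there against continuous functions with compact support in $\mR^n\times\cP_2(\mR^n)$, and all such functions vanish (Remark \ref{compare}). We test against bounded functions with bounded derivatives instead, and keep the same rate functions. As a complement, we show that the equations then have unique solutions among paths of nonnegative measures with bounded second moments. The proofs of the LDPs do not use this fact.

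The paper has the following plan. Section \ref{pre} fixes the notation and recalls a criterion for large deviations. Section \ref{filt} describes the filters and the deterministic equations. The two LDPs are stated in Section \ref{main} and proved in Sections \ref{proof1} and \ref{proof2}. Section \ref{proof3} contains the complement on uniqueness.

Throughout, $C$ stands for a finite positive constant that need not be the same at each occurrence.

\section{Preliminaries}\label{pre}

This section collects the notation and the general results on large deviations that we use.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert-Schmidt norm, and $A^*$ for the transpose of a matrix $A$. The space $C_b^2$ consists of the $C^2$ functions that are bounded together with their first two derivatives. Fix $T>0$ and put $\mH:=L^2([0,T];\mR^m)$.

Let $\cP_2(\mR^n)$ be the set of probability measures $\mu$ with $\|\mu\|^2:=\int|y|^2\mu(\dif y)<\infty$, endowed with the $2$-Wasserstein metric $\mW_2$. Then
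$$
E:=\mR^n\times\cP_2(\mR^n)
$$
is a Polish space. Let $\cM(E)$ and $\cP(E)$ be the spaces of finite nonnegative measures and of probability measures on $E$, with the weak topology, and write $\nu(F):=\int F\dif\nu$. The usual topology of $C([0,T],\cM(E))$ is separable and is induced by the metric
$$
\rho(\zeta,\zeta'):=\sup_{t\le T}\ \sup\big\{|\zeta_t(F)-\zeta'_t(F)|:\ |F|\le1,\ \mathrm{Lip}(F)\le1\big\}.
$$
Its Borel $\s$-field is generated by the maps $\zeta\mapsto\zeta_t(F)$, with $F$ bounded and continuous.

\subsection{$L$-derivatives and test functions}

A function $f$ on $\cP_2(\mR^n)$ is $L$-differentiable at $\mu$ if $\varphi\mapsto f(\mu\circ(\mathrm{Id}+\varphi)^{-1})$ is Fr\'echet differentiable at the origin of $L^2(\mu;\mR^n)$. The gradient is denoted by $\partial_\mu f(\mu)(\cdot)$. Let $C_b^{2,(1,1)}(E)$ be the set of functions $F$ on $E$ for which
$$
F,\quad\partial_xF,\quad\partial_x^2F,\quad\partial_\mu F(x,\mu)(y),\quad\partial_y\partial_\mu F(x,\mu)(y)
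$$
exist and are bounded and jointly continuous.

\subsection{A general criterion of large deviations}

Let $(\mU,\rho)$ be a separable metric space. For $0<\e<1$, let $U^\e$ be a $\mU$-valued random variable and $\beta^\e$ an $m$-dimensional Brownian motion, both defined under a probability measure $\mQ_\e$.

\begin{definition}
A rate function is a map $I:\mU\to[0,\infty]$ such that $\{I\le N\}$ is compact for all $N<\infty$. The family $\{U^\e\}$ satisfies the LDP with rate function $I$ if, for every Borel set $A$,
$$
-\inf_{A^\circ}I\le\liminf_{\e\to0}\e\log\mQ_\e(U^\e\in A)\le\limsup_{\e\to0}\e\log\mQ_\e(U^\e\in A)\le-\inf_{\bar A}I.
$$
\end{definition}

\begin{condition}\label{con}
There are continuous maps $\cG_k:C([0,T],\mR^m)\to\mU$, $k\ge1$, and a map $\cG:\mH\to\mU$ with the following properties.

$(i)$ For every $N<\infty$,
$$
\lim_{k\to\infty}\ \sup_{\|\psi\|_\mH\le N}\rho\Big(\cG_k\Big(\int_0^\cdot\psi(s)\dif s\Big),\cG(\psi)\Big)=0.
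$$

$(ii)$ For every $\delta>0$,
$$
\lim_{k\to\infty}\limsup_{\e\to0}\e\log\mQ_\e\Big(\rho\big(U^\e,\cG_k(\sqrt\e\beta^\e)\big)>\delta\Big)=-\infty.
$$
\end{condition}

\begin{theorem}[{\cite[Theorems 4.2.23 and 5.2.3]{dz}}]\label{crit}
Under Condition \ref{con}, $\{U^\e\}$ satisfies the LDP on $\mU$ with the rate function
$$
I(\zeta)=\inf\Big\{\tfrac12\|\psi\|_\mH^2:\ \psi\in\mH,\ \cG(\psi)=\zeta\Big\},\qquad\inf\emptyset:=\infty.
$$
\end{theorem}

This is Schilder's theorem combined with the theorem on exponentially good approximations. The measurable limit map required in \cite[Theorem 4.2.23]{dz} is $\lim_k\cG_k$ on the Cameron-Martin space, which is a Borel set, and any constant elsewhere.

We also use the contraction principle \cite[Theorem 4.2.1]{dz}: if $\{U^\e\}$ satisfies the LDP with rate function $I$ and $\Phi$ is a continuous map into a metric space, then $\{\Phi(U^\e)\}$ satisfies the LDP with rate function $\xi\mapsto\inf\{I(\zeta):\Phi(\zeta)=\xi\}$.

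\section{The filters and the deterministic equations}\label{filt}

We now set up the filtering problem and recall the explicit form of its solution. After that we introduce the paths that enter the rate functions.

\subsection{Nonlinear filtering for McKean-Vlasov signal-observation systems}

Let $B$ and $W$ be independent Brownian motions, of dimensions $d$ and $m$, on a complete filtered probability space $(\Omega,\sF,\{\sF_t\},\mQ)$. For $0<\e<1$ and $t\in[0,T]$ consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X_t&=b_1(t,X_t,\mu_t)\dif t+\s_1(t,X_t,\mu_t)\dif B_t,&X_0&=x_0\in\mR^n,\\
\dif Y^\e_t&=\sqrt\e\,b_2(t,X_t,\mu_t)\dif t+\s_2(t)\dif W_t,&Y^\e_0&=0\in\mR^m,
\end{aligned}\right.
\end{equation}
where $\mu_t$ is the law of $X_t$ under $\mQ$. The coefficients are Borel measurable and satisfy the assumptions of \cite{qz}, with constants $L_1,L_2$.

\medskip
\noindent$(\mathbf H_{b_1,\s_1})$ For all $t\in[0,T]$ and $(x,\mu),(x',\mu')\in E$,
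\begin{align*}
&|b_1(t,x,\mu)-b_1(t,x',\mu')|^2+\|\s_1(t,x,\mu)-\s_1(t,x',\mu')\|^2\\
&\hspace{5cm}\le L_1\big(|x-x'|^2+\mW_2^2(\mu,\mu')\big),\\
&|b_1(t,x,\mu)|^2+\|\s_1(t,x,\mu)\|^2\le L_1(1+|x|+\|\mu\|)^2.
\end{align*}

\noindent$(\mathbf H_{b_2,\s_2})$ Each $\s_2(t)$ is invertible, and $|b_2|$, $\|\s_2\|$, $\|\s_2^{-1}\|$ are bounded by $L_2$.

\medskip
The growth bound appears in \cite[Remark 3.1]{qz} as a consequence of the Lipschitz bound. That presupposes that $b_1(\cdot,0,\delta_0)$ and $\s_1(\cdot,0,\delta_0)$ are bounded, so we list it explicitly.

The signal equation has a unique strong solution \cite[Theorem 4.21]{cd}, and $\sup_t|X_t|$ has moments of all orders. Thus $Z_t:=(X_t,\mu_t)$ is a continuous $E$-valued process, starting at $z_0:=(x_0,\delta_{x_0})$. Put
$$
h(t,z):=\s_2^{-1}(t)b_2(t,z),\qquad H_t:=h(t,Z_t),\qquad K:=L_2^2\sqrt T,
$$
so that $|h|\le L_2^2$ and $\|H\|_\mH\le K$. Define
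$$
\tilde W^\e_t:=W_t+\sqrt\e\int_0^tH_s\dif s,\qquad
\Lambda^\e_t:=\exp\Big\{\sqrt\e\int_0^tH_s\cdot\dif\tilde W^\e_s-\frac\e2\int_0^t|H_s|^2\dif s\Big\}.
$$
The reference probability is $\dif\tilde\mQ^\e:=(\Lambda^\e_T)^{-1}\dif\mQ$, with expectation $\tilde\mE^\e$. Let $\{\sF^{Y^\e}_t\}$ be the augmented filtration of $Y^\e$. The unnormalized and the normalized filter are given, for bounded Borel $F$, by
$$
\tP^\e_t(F):=\tilde\mE^\e\big[F(Z_t)\Lambda^\e_t\mid\sF^{Y^\e}_t\big],\qquad
\pi^\e_t(F):=\mE\big[F(Z_t)\mid\sF^{Y^\e}_t\big].
$$
We always take their continuous measure-valued versions, which Lemma \ref{rep} provides.

Let $(\bar Z,\bar H)$ be a copy of $(Z,H)$ on a second probability space $(\bar\Omega,\bar\sF,\bar\mQ)$, and let $\bar\mE$ denote integration over $\bar\Omega$. From now on,
$$
\mU:=C([0,T],\cM(E)\setminus\{0\}).
$$
For a continuous real process $a$ on $\bar\Omega$ with $\bar\mE\sup_te^{a_t}<\infty$, set
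$$
R(a)_t(F):=\bar\mE\big[F(\bar Z_t)e^{a_t}\big].
$$
Then $R(a)\in\mU$ by dominated convergence, and clearly
\begin{equation}\label{lip}
\rho(R(a),R(a'))\le\bar\mE\sup_{t\le T}\big|e^{a_t}-e^{a'_t}\big|.
\end{equation}

Below, bounded integrands defined on $\bar\Omega$ are integrated against a Brownian motion defined on $\Omega$. These are It\^o integrals on $\bar\Omega\times\Omega$ for the filtration $\{\bar\sF\otimes\sF_t\}$, in which the whole integrand is known at time $0$. For almost every fixed $\bar\omega$, such an integral is the Wiener integral of the frozen integrand. This is evident for step integrands, and the general case follows by $L^2$-approximation along a subsequence.

\begin{lemma}[The Kallianpur-Striebel formula]\label{rep}
Almost surely, $\tP^\e=R(a^\e)$ and $\pi^\e_t=\tP^\e_t/\tP^\e_t(1)$ for all $t$, where
$$
a^\e_t:=\sqrt\e\int_0^t\bar H_s\cdot\dif\tilde W^\e_s-\frac\e2\int_0^t|\bar H_s|^2\dif s.
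$$
\end{lemma}

\begin{proof}
By Girsanov's theorem, $(B,\tilde W^\e)$ is a Brownian motion under $\tilde\mQ^\e$. Since $Z$ is a function of $B$, it keeps its law and is independent of $\tilde W^\e$. Hence the law of $(Z,\tilde W^\e,\Lambda^\e)$ under $\tilde\mQ^\e$ is that of $(\bar Z,\tilde W^\e,e^{a^\e})$ under $\bar\mQ\otimes\tilde\mQ^\e$. As $\dif Y^\e=\s_2\dif\tilde W^\e$, the processes $Y^\e$ and $\tilde W^\e$ have the same augmented filtration. Fubini's theorem now gives $\tP^\e_t(F)=\bar\mE[F(\bar Z_t)e^{a^\e_t}]$ almost surely.

The process $e^{a^\e}$ is a square integrable martingale, so $\bar\mE\sup_te^{a^\e_t}<\infty$ almost surely. Thus $R(a^\e)$ is a continuous version of $\tP^\e$. The formula for $\pi^\e$ is Bayes' rule.
\end{proof}

\subsection{The deterministic Zakai and Kushner-Stratonovich equations}

For $\psi\in\mH$ put $c_s(z):=h(s,z)\cdot\psi(s)$ and
\begin{equation}\label{fk}
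\tP^{0,\psi}_t(F):=\mE\Big[F(Z_t)\exp\int_0^tc_s(Z_s)\dif s\Big],\qquad
\pi^{0,\psi}_t:=\frac{\tP^{0,\psi}_t}{\tP^{0,\psi}_t(1)}.
\end{equation}
In other words, $\tP^{0,\psi}=R(\int_0^\cdot\bar H_s\cdot\psi(s)\dif s)$. For $F\in C_b^{2,(1,1)}(E)$ let
\begin{align*}
\mL_sF(x,\mu):={}&b_1(s,x,\mu)\cdot\partial_xF(x,\mu)+\tfrac12\tr\big[\s_1\s_1^*(s,x,\mu)\,\partial^2_xF(x,\mu)\big]\\
&+\int b_1(s,y,\mu)\cdot\partial_\mu F(x,\mu)(y)\,\mu(\dif y)\\
&+\tfrac12\int\tr\big[\s_1\s_1^*(s,y,\mu)\,\partial_y\partial_\mu F(x,\mu)(y)\big]\mu(\dif y).
\end{align*}
Then $|\mL_sF|\le CV$, where $V(x,\mu):=1+|x|^2+\|\mu\|^2$. Consider the equations
\begin{align}
\Sigma_t(F)&=F(z_0)+\int_0^t\Sigma_s(\mL_sF)\dif s+\int_0^t\Sigma_s(c_sF)\dif s,\label{zakai}\\
\Pi_t(F)&=F(z_0)+\int_0^t\Pi_s(\mL_sF)\dif s+\int_0^t\big[\Pi_s(c_sF)-\Pi_s(c_s)\Pi_s(F)\big]\dif s.\label{kush}
\end{align}

\begin{definition}\label{sol}
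A solution of Eq.\eqref{zakai} is a path $\Sigma\in C([0,T],\cM(E))$ with $\sup_t\Sigma_t(V)<\infty$ that satisfies \eqref{zakai} for all $t\in[0,T]$ and $F\in C_b^{2,(1,1)}(E)$. Solutions of Eq.\eqref{kush} are defined in the same way, with $\cP(E)$ in place of $\cM(E)$.
\end{definition}

\begin{lemma}\label{exist}
The paths $\tP^{0,\psi}$ and $\pi^{0,\psi}$ solve Eq.\eqref{zakai} and Eq.\eqref{kush}, respectively.
\end{lemma}

\begin{proof}
Let $F\in C_b^{2,(1,1)}(E)$. Since $X$ has bounded fourth moments, It\^o's formula for functions of a process and its law \cite[Proposition 5.102]{cd} applies. It shows that $F(Z_t)-\int_0^t\mL_sF(Z_s)\dif s$ is a square integrable martingale. The exponential in \eqref{fk} is adapted, absolutely continuous, and lies between $e^{-K\|\psi\|_\mH}$ and $e^{K\|\psi\|_\mH}$. This gives the moment conditions. Applying the product rule and taking expectations yields \eqref{zakai}, and the quotient rule then yields \eqref{kush}.
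\end{proof}

\begin{proposition}\label{uniq}
Assume $(\mathbf H_{b_1,\s_1})$ and $(\mathbf H_{b_2,\s_2})$. For each $\psi\in\mH$, the paths \eqref{fk} are the only solutions of Eq.\eqref{zakai} and Eq.\eqref{kush} in the sense of Definition \ref{sol}.
\end{proposition}

This proposition plays no part in the proofs of the LDPs, and we postpone its proof to Section \ref{proof3}.

\section{The large deviation principles}\label{main}

We can now state the two theorems of Qiao and Zhu. Their argument works under $\tilde\mQ^\e$. Ours covers $\mQ$ at the same time.

\begin{theorem}\label{zaldp}
Assume $(\mathbf H_{b_1,\s_1})$ and $(\mathbf H_{b_2,\s_2})$. Under $\tilde\mQ^\e$, and also under $\mQ$, the family $\{\tP^\e\}$ satisfies the LDP on $C([0,T],\cM(E))$ with the rate function
$$
I_1(\zeta)=\inf\Big\{\tfrac12\|\psi\|^2_\mH:\ \psi\in\mH,\ \tP^{0,\psi}=\zeta\Big\},
$$
where $\tP^{0,\psi}$ is the solution \eqref{fk} of Eq.\eqref{zakai}.
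\end{theorem}

\begin{theorem}\label{ksldp}
Assume $(\mathbf H_{b_1,\s_1})$ and $(\mathbf H_{b_2,\s_2})$. Under $\tilde\mQ^\e$, and also under $\mQ$, the family $\{\pi^\e\}$ satisfies the LDP on $C([0,T],\cP(E))$ with the rate function
$$
I_2(\xi)=\inf\Big\{\tfrac12\|\psi\|^2_\mH:\ \psi\in\mH,\ \pi^{0,\psi}=\xi\Big\},
$$
where $\pi^{0,\psi}$ is the solution \eqref{fk} of Eq.\eqref{kush}.
\end{theorem}

\begin{remark}\label{compare}\rm
The paths \eqref{fk} are those constructed in \cite[Lemmas 5.2 and 6.1]{qz}, so $I_1$ and $I_2$ are the rate functions of that paper. There the equations are written for test functions with compact support in $E$. These cannot determine a solution, because no $\mu\in\cP_2(\mR^n)$ has a compact neighborhood.

Indeed, take $r>0$ and a unit vector $v$. For large $j$, the measures $(1-r^2j^{-2})\mu+r^2j^{-2}\delta_{jv}$ lie within distance $2r$ of $\mu$. They converge weakly to $\mu$, while their second moments tend to $\|\mu\|^2+r^2$, so no subsequence converges in $\mW_2$. Hence a continuous function with compact support in $E$ is identically zero. This is why we use the larger class $C_b^{2,(1,1)}(E)$.
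\end{remark}

\section{Proof of Theorem \ref{zaldp}}\label{proof1}

We verify Condition \ref{con} for $U^\e=\tP^\e$ and $\cG(\psi)=\tP^{0,\psi}$.

Let $(\mQ_\e,\beta^\e)$ be either $(\tilde\mQ^\e,\tilde W^\e)$ or $(\mQ,W)$. In both cases the exponent in Lemma \ref{rep} has the form
\begin{equation}\label{expo}
a^\e_t=\sqrt\e\int_0^t\bar H_s\cdot\dif\beta^\e_s+r^\e_t,\qquad|r^\e_t|\le2\e K^2.
\end{equation}
In the first case $r^\e_t=-\frac\e2\int_0^t|\bar H_s|^2\dif s$, and in the second one adds $\e\int_0^t\bar H_s\cdot H_s\dif s$.

For $k\ge1$ put $t_j:=jT/k$. Let $\bar H^k$ be the step function whose value on $[t_j,t_{j+1})$ is the average of $\bar H$ over that interval. Then $|\bar H^k|\le L_2^2$ and $\|\bar H^k\|_\mH\le K$. These averaging operators are contractions of $\mH$ and converge to the identity on continuous functions, hence on all of $\mH$. By dominated convergence,
$$
\eta_k:=\bar\mE\|\bar H-\bar H^k\|_\mH\longrightarrow0\qquad(k\to\infty).
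$$
For $w\in C([0,T],\mR^m)$ define
$$
\cG_k(w):=R\Big(\int_0^\cdot\bar H^k_s\cdot\dif w_s\Big),\qquad
\int_0^t\bar H^k_s\cdot\dif w_s:=\sum_{j=0}^{k-1}\bar H^k_{t_j}\cdot(w_{t_{j+1}\wedge t}-w_{t_j\wedge t}).
$$
The sum is linear in $w$ and bounded by $2kL_2^2\sup_s|w_s|$. So $\cG_k$ is continuous, by \eqref{lip} and the inequality
\begin{equation}\label{mv}
|e^u-e^v|\le|u-v|\max(e^u,e^v).
\end{equation}

\begin{lemma}\label{key}
Let $p:=1/\e$, and let $\|\cdot\|_p$ be the norm of $L^p(\mQ_\e)$. There is a constant $C$, depending only on $K$, such that for all $k\ge1$ and $0<\e<1$,
$$
\big\|\rho\big(\tP^\e,\cG_k(\sqrt\e\beta^\e)\big)\big\|_p\le C(\eta_k+\e).
$$
\end{lemma}

\begin{proof}
For deterministic $f\in\mH$ set $M^f_t:=\sqrt\e\int_0^tf(s)\cdot\dif\beta^\e_s$. Then $M^f_T$ is a centered Gaussian variable with variance $\e\|f\|_\mH^2$. Recall that a standard Gaussian variable has $L^q$-norm at most $\sqrt q$ for $q\ge2$. Apply Doob's inequality in $L^{2p}$, whose constant is at most $2$, to the submartingales $|M^f|$ and $e^{M^f}$. Since $p\e=1$, we get
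\begin{equation}\label{gauss}
\begin{aligned}
\Big\|\sup_{t\le T}|M^f_t|\Big\|_{2p}&\le2\sqrt{2p\e}\,\|f\|_\mH\le3\|f\|_\mH,\\
\Big\|\sup_{t\le T}e^{M^f_t}\Big\|_{2p}&\le2e^{p\e\|f\|_\mH^2}=2e^{\|f\|_\mH^2}.
\end{aligned}
\end{equation}

Now freeze $\bar\omega\in\bar\Omega$, and take $f=\bar H(\bar\omega)$ and $g=\bar H^k(\bar\omega)$. By \eqref{expo} and \eqref{mv},
\begin{align*}
D(\bar\omega,\cdot)&:=\sup_{t\le T}\big|e^{M^f_t+r^\e_t}-e^{M^g_t}\big|\\
&\le e^{2K^2}\Big(\sup_{t\le T}|M^{f-g}_t|+2\e K^2\Big)\Big(\sup_{t\le T}e^{M^f_t}+\sup_{t\le T}e^{M^g_t}\Big).
\end{align*}
The Cauchy-Schwarz inequality and \eqref{gauss} give
$$
\|D(\bar\omega,\cdot)\|_p\le4e^{3K^2}\big(3\|f-g\|_\mH+2\e K^2\big).
$$
Finally, Lemma \ref{rep}, \eqref{lip} and Minkowski's integral inequality yield
\[
\big\|\rho\big(\tP^\e,\cG_k(\sqrt\e\beta^\e)\big)\big\|_p\le\|\bar\mE D\|_p\le\bar\mE\|D\|_p\le4e^{3K^2}(3\eta_k+2\e K^2).\qedhere
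\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{zaldp}]
Let $\|\psi\|_\mH\le N$. The integrals $\int_0^t\bar H_s\cdot\psi(s)\dif s$ and $\int_0^t\bar H^k_s\cdot\psi(s)\dif s$ are bounded by $KN$ and differ by at most $N\|\bar H-\bar H^k\|_\mH$. So \eqref{lip} and \eqref{mv} give
$$
\rho\Big(\cG_k\Big(\int_0^\cdot\psi(s)\dif s\Big),\tP^{0,\psi}\Big)\le Ne^{KN}\eta_k,
$$
which proves Condition \ref{con} $(i)$. By Lemma \ref{key} and Markov's inequality with exponent $1/\e$,
$$
\e\log\mQ_\e\Big(\rho\big(\tP^\e,\cG_k(\sqrt\e\beta^\e)\big)>\delta\Big)\le\log\frac{C(\eta_k+\e)}{\delta}.
$$
Letting $\e\to0$ and then $k\to\infty$ proves Condition \ref{con} $(ii)$.

By Theorem \ref{crit}, $\{\tP^\e\}$ satisfies the LDP on $\mU$ with the rate function $I_1|_\mU$. The contraction principle for the inclusion $\mU\subset C([0,T],\cM(E))$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{ksldp}}\label{proof2}

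Define $\cN:\mU\to C([0,T],\cP(E))$ by $\cN(\zeta)_t:=\zeta_t/\zeta_t(1)$. Every $\zeta\in\mU$ satisfies $\min_t\zeta_t(1)>0$, and
$$
\cN(\zeta)_t-\cN(\zeta')_t=\frac{\zeta_t-\zeta'_t}{\zeta_t(1)}+\frac{\zeta'_t(1)-\zeta_t(1)}{\zeta_t(1)}\,\cN(\zeta')_t.
$$
Hence $\rho(\cN(\zeta),\cN(\zeta'))\le2\rho(\zeta,\zeta')/\min_t\zeta_t(1)$, and $\cN$ is continuous. We have $\pi^\e=\cN(\tP^\e)$ by Lemma \ref{rep}, and $\pi^{0,\psi}=\cN(\tP^{0,\psi})$ by \eqref{fk}. Contracting the LDP on $\mU$ from Section \ref{proof1}, we obtain the LDP for $\{\pi^\e\}$ with the rate function
$$
\inf\{I_1(\zeta):\ \cN(\zeta)=\xi\}=\inf\Big\{\tfrac12\|\psi\|_\mH^2:\ \cN(\tP^{0,\psi})=\xi\Big\}=I_2(\xi).
$$
This proves Theorem \ref{ksldp}.\qed

\section{Proof of Proposition \ref{uniq}}\label{proof3}

Both LDPs are now established. This last section shows that their rate functions can also be read off from Eq.\eqref{zakai} and Eq.\eqref{kush} alone.

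Related uniqueness results are in \cite{bk} for forward equations with a potential, and in \cite[Section 1.6]{lsz} and \cite{pinzi} for equations on spaces of measures. We combine the moment measures of the mean field hierarchy \cite{spohn}, the averaging of coefficients used in mimicking theorems (see \cite[Section 1.3]{lsz}), and the synchronous coupling \cite{sznitman}. We rely on the finite-dimensional superposition principle, stated here for weak solutions rather than for the equivalent martingale problem.

\begin{theorem}[{\cite[Theorem 2.5]{trevisan}}]\label{super}
Let $b$ and $\s$ be Borel maps from $[0,T]\times\mR^D$ to $\mR^D$ and $\mR^{D\times D'}$. Let $(\nu_t)$ be a weakly continuous path of probability measures on $\mR^D$ with $\int_0^T\nu_t(|b(t,\cdot)|+\|\s(t,\cdot)\|^2)\dif t<\infty$. Suppose that for all $t$ and all $\phi\in C_b^2(\mR^D)$,
$$
\nu_t(\phi)=\nu_0(\phi)+\int_0^t\nu_s\Big(b(s,\cdot)\cdot\nabla\phi+\tfrac12\tr[\s\s^*(s,\cdot)\nabla^2\phi]\Big)\dif s.
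$$
Then the SDE with coefficients $b,\s$ has a weak solution whose law at each time $t$ is $\nu_t$.
\end{theorem}

Call $F$ a \emph{polynomial} if $F(x,\mu)=\int\phi(x,y_1,\dots,y_\ell)\mu^{\otimes\ell}(\dif y)$ for some $\ell\ge0$ and $\phi\in C_b^2$. Polynomials belong to $C_b^{2,(1,1)}(E)$. One computes $\mL_tF$ by applying the diffusion operator with coefficients $b_1(t,\cdot,\mu)$, $\s_1(t,\cdot,\mu)$ to each of the $\ell+1$ variables of $\phi$, summing, and integrating against $\mu^{\otimes\ell}$.

\begin{proof}[Proof of Proposition \ref{uniq}]
{\bf Step 1.} Let $(\Gamma_t)$ be a measurable family in $\cM(E)$ with $\sup_t\Gamma_t(V)<\infty$, such that for all $t$ and all polynomials $F$,
\begin{equation}\label{free}
\Gamma_t(F)=F(z_0)+\int_0^t\Gamma_s(\mL_sF)\dif s.
\end{equation}
We show that $\Gamma_t=\mu_t\otimes\delta_{\mu_t}$.

Taking $F=1$ shows that $\Gamma_t$ is a probability measure. Let $\gamma_t$ be its marginal on $\cP_2(\mR^n)$, and put
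$$
u(t):=\int\mW_2^2(\mu,\mu_t)\gamma_t(\dif\mu),\qquad\nu^\ell_t:=\int\mu^{\otimes\ell}\gamma_t(\dif\mu).
$$
The function $u$ is bounded. Let $\langle\cdot\rangle$ denote conditional expectation given $(t,y)$ under the measure $T^{-1}\dif t\,\gamma_t(\dif\mu)\mu^{\otimes\ell}(\dif y)$. For $1\le i\le\ell$, define Borel functions of $(t,y)$ by
$$
\hat b^i:=\langle b_1(t,y_i,\mu)\rangle,\quad\hat\s^i:=\langle\s_1(t,y_i,\mu)\rangle,\quad
\theta^i:=\big(\langle\s_1\s_1^*(t,y_i,\mu)\rangle-\hat\s^i(\hat\s^i)^*\big)^{1/2}.
$$
The matrix under the root is a conditional covariance, hence nonnegative definite. The decomposition of a mean square into squared bias and variance, together with $(\mathbf H_{b_1,\s_1})$, gives
\begin{equation}\label{var}
|\hat b^i-b_1(t,y_i,\mu_t)|^2+\|\hat\s^i-\s_1(t,y_i,\mu_t)\|^2+\|\theta^i\|^2\le L_1\langle\mW_2^2(\mu,\mu_t)\rangle.
\end{equation}

Use \eqref{free} with $\phi$ independent of $x$. It shows that $\nu^\ell$ is weakly continuous and satisfies the equation in Theorem \ref{super} for the system
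$$
\dif\xi^i_t=\hat b^i(t,\xi_t)\dif t+\hat\s^i(t,\xi_t)\dif B^i_t+\theta^i(t,\xi_t)\dif\hat B^i_t,\qquad\xi^i_0=x_0,\quad1\le i\le\ell,
$$
driven by independent Brownian motions. The integrability condition follows from $\sup_t\Gamma_t(V)<\infty$. So this system has a weak solution with marginal laws $\nu^\ell_t$.

Let $X^i$ solve the signal equation in \eqref{sys} driven by $B^i$. The $X^i$ are independent copies of $X$. By It\^o's isometry, \eqref{var}, the Lipschitz condition and Gronwall's inequality,
$$
\mE|\xi^i_t-X^i_t|^2\le C\int_0^tu(s)\dif s,
$$
with $C$ independent of $\ell$. The same bound therefore holds for the mean square $\mW_2$-distance between the empirical measures of $(\xi^i_t)_i$ and $(X^i_t)_i$.

Put $e_\ell(\mu):=\int\mW_2^2(\mu,\frac1\ell\sum_i\delta_{y_i})\mu^{\otimes\ell}(\dif y)$. Then $e_\ell(\mu)\le4\|\mu\|^2$, and $e_\ell(\mu)\to0$ by the law of large numbers \cite[Section 5.1.2]{cd}. Since $\xi_t$ has law $\nu^\ell_t$, the triangle inequality gives
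$$
u(t)^{1/2}\le\gamma_t(e_\ell)^{1/2}+\Big(C\int_0^tu(s)\dif s\Big)^{1/2}+e_\ell(\mu_t)^{1/2}.
$$
Letting $\ell\to\infty$ and using Gronwall's inequality, we find $u=0$. Thus $\Gamma_t=\nu_t\otimes\delta_{\mu_t}$ for some probability measures $\nu_t$.

By \eqref{free} with $\ell=0$ and Theorem \ref{super}, the $\nu_t$ are the marginals of a solution, started at $x_0$, of the SDE with Lipschitz coefficients $b_1(t,\cdot,\mu_t)$, $\s_1(t,\cdot,\mu_t)$. Uniqueness in law gives $\nu_t=\mu_t$.

\medskip
{\bf Step 2.} We prove uniqueness for Eq.\eqref{zakai}.

Let $\mu^{s,\mu}_t$ be the law at time $t$ of the McKean-Vlasov equation started at time $s$ with law $\mu$. Let $X^{s,x,\mu}$ start from $x$ at time $s$ and solve the SDE with coefficients $b_1(t,\cdot,\mu^{s,\mu}_t)$, $\s_1(t,\cdot,\mu^{s,\mu}_t)$. Set
$$
P_{s,t}F(x,\mu):=\mE F(X^{s,x,\mu}_t,\mu^{s,\mu}_t).
$$
By the usual estimates for Lipschitz coefficients, these kernels are jointly measurable and $P_{s,t}V\le CV$. For a polynomial $F$, the classical It\^o formula for $\ell+1$ independent processes gives
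\begin{equation}\label{dyn}
P_{s,t}F=F+\int_s^tP_{s,r}\mL_rF\,\dif r.
\end{equation}

Let $\Sigma$ solve Eq.\eqref{zakai}. Put $\kappa(s):=L_2^2|\psi(s)|$ and $q_s:=\kappa(s)-c_s$, so that $0\le q_s\le2\kappa(s)$. Then $\hat\Sigma_t:=e^{-\int_0^t\kappa(s)\dif s}\Sigma_t$ satisfies \eqref{zakai} with $-q_s$ in place of $c_s$. Define nonnegative measures by
$$
\Gamma_t(F):=\hat\Sigma_t(F)+\int_0^t\hat\Sigma_s(q_sP_{s,t}F)\dif s.
$$
We have $\sup_t\Gamma_t(V)<\infty$. Insert the equation for $\hat\Sigma$ and \eqref{dyn} into this definition. The two terms $\int_0^t\hat\Sigma_s(q_sF)\dif s$ cancel, and Fubini's theorem gives \eqref{free}. By Step 1, $\Gamma$ does not depend on the solution $\Sigma$. For two solutions $\Sigma,\Sigma'$ we therefore have, in total variation norm,
$$
\|\hat\Sigma_t-\hat\Sigma'_t\|_{\rm TV}\le\int_0^t2\kappa(s)\|\hat\Sigma_s-\hat\Sigma'_s\|_{\rm TV}\,\dif s.
$$
As $\kappa$ is integrable, Gronwall's inequality gives $\Sigma=\Sigma'$.

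\medskip
{\bf Step 3.} We prove uniqueness for Eq.\eqref{kush}.

If $\Pi$ is a solution, the product rule shows that $\exp\{\int_0^t\Pi_s(c_s)\dif s\}\Pi_t$ solves Eq.\eqref{zakai}. By Step 2 and Lemma \ref{exist}, it equals $\tP^{0,\psi}_t$. Dividing by the total mass gives $\Pi=\pi^{0,\psi}$.
\end{proof}

\end{document}
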